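# THE PURE GREEDY ALGORITHM ATTAINS EVERY POLYNOMIAL RATE OF PIECEWISE CONSTANT APPROXIMATION WITH FREE KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Lebesgue type inequality for the Pure Greedy Algorithm (matching pursuit, $L_2$-boosting) with exact selection in $L_2[0,1]$. The dictionary consists of the normalized characteristic functions of all intervals, or of all normalized step functions with at most $k$ jumps, for a fixed $k\ge2$. For every $q>0$, the squared error after $n$ steps exceeds the squared error of best $m$-term approximation by at most $C(q,k)(m/n)^q\|f\|^2$. Hence the algorithm attains every rate $m^{-r}$ of best approximation, whereas the theory of quasiorthogonal dictionaries gives only $r<1/4$ for intervals. We also treat noisy data. For dyadic cubes in a fixed dimension we obtain an exponentially small remainder. For piecewise polynomials of any degree in one variable, $14m$ steps of a greedy splitting algorithm are at least as accurate as the best $m$-term approximant.

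## 1. INTRODUCTION

The classical Lebesgue inequality bounds the uniform error of the $n$th Fourier sum by the error of best trigonometric approximation, multiplied by a factor of order $\ln n$. Donoho, Elad and Temlyakov [DET] asked for comparisons of this kind for greedy algorithms in redundant systems. We establish them for the systems that generate piecewise constant approximation with free knots.

Let $H$ be a real Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors with dense span. Write $\Sigma_m$ for the set of linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(f)=\sigma_m(f,\mathcal D):=\inf_{s\in\Sigma_m}\|f-s\|,\qquad \sigma_0(f):=\|f\|,\qquad d(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle|.$$

**Pure Greedy Algorithm (PGA).** *Fix a step size $0<\nu\le1$ and start from $f_0:=f$. At step $n$ choose $g_n\in\mathcal D$ with $|\langle f_{n-1},g_n\rangle|=d(f_{n-1})$, and set*
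$$f_n:=f_{n-1}-\nu\langle f_{n-1},g_n\rangle g_n,\qquad G_n(f):=f-f_n.$$

The usual PGA has $\nu=1$, and the earlier results quoted below refer to that case. Our theorems hold for every choice of the maximizers.

In an arbitrary dictionary, the PGA may converge no faster than $n^{-1/2}$ on an element of $\Sigma_2$ [DT]. Its worst-case exponent on the convex hull of the dictionary is approximately $0.182$ [KS]. Two assumptions that improve the situation are considered in [DET].

The first is smallness of the coherence $M:=\sup_{g\ne h}|\langle g,h\rangle|$, where $g,h\in\mathcal D$. It yields
$$\|f_m\|^2\le2\|f\|\bigl(\sigma_m(f)+5Mm\|f\|\bigr),\qquad m\le1/(2M).\tag{1.1}$$
Stronger estimates hold for the Orthogonal Greedy Algorithm (OGA), which selects by the same rule and projects onto the span of all selected elements. Those of [DET] were improved by Livshitz [L] and extended to the restricted isometry property by Zhang [Z]. For the PGA under sparse eigenvalue conditions, [LSK] gives polynomial decay with an exponent determined by the eigenvalue bounds. These assumptions exclude dictionaries that have arbitrarily close elements.

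The second assumption, introduced in [T], allows such dictionaries.

**Definition 1.** *A dictionary is $\lambda$-quasiorthogonal if any $n$ of its elements lie in a space $X$ spanned by at most $\lambda n$ elements $\varphi_j\in\mathcal D$ such that $\|u\|\le(\lambda n)^{1/2}\max_j|\langle u,\varphi_j\rangle|$ for all $u\in X$.*

**Theorem A** ([T]; see [DET, Theorem 1]). *Let $\mathcal D$ be $\lambda$-quasiorthogonal and $0<r<1/(2\lambda)$. Then $\sigma_m(f)=O(m^{-r})$ implies $\|f_n\|=O(n^{-r})$.*

The basic example is the dictionary of intervals in $L_2[0,1]$,
$$\mathcal I:=\{|J|^{-1/2}\chi_J:\ J\subset[0,1]\text{ an interval},\ |J|>0\}.$$
It is $2$-quasiorthogonal and has coherence $1$. Approximation from $\Sigma_m(\mathcal I)$ is the model problem of nonlinear approximation [D]. Theorem A covers $r<1/4$, while functions of bounded variation already have $r=1$.

We also consider the dictionary $\mathcal T_k$ of all normalized step functions with at most $k$ jumps in $(0,1)$. The PGA for $\mathcal T_k$ is least squares gradient boosting [F] in one variable, with optimally fitted regression trees of at most $k+1$ leaves. For $\mathcal I$ we set $k=2$. The main result is the following.

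**Theorem 1.** *Let $\mathcal D=\mathcal I$ or $\mathcal D=\mathcal T_k$ with $k\ge2$. For every $q>0$ there is $C=C(q,k,\nu)$ such that, for all $f\in L_2[0,1]$ and $m,n\ge1$,*
$$\|f_n\|^2\le\sigma_m(f)^2+C\Bigl(\frac mn\Bigr)^q\bigl(\|f\|^2-\sigma_m(f)^2\bigr).\tag{1.2}$$

In contrast to (1.1), the best error enters with constant one, and $m$ is unrestricted. Since $q$ is arbitrary, the restriction on $r$ in Theorem A disappears for these dictionaries.

**Theorem 2.** *For the dictionaries of Theorem 1 and every $r>0$,*
$$\|f_n\|\le C(r,k,\nu)\,(n+1)^{-r}\max_{0\le m\le n}(m+1)^r\sigma_m(f).\tag{1.3}$$
*In particular, $\|f_n\|=O(n^{-r})$ if and only if $\sigma_n(f)=O(n^{-r})$.*

Thus $\|f_n\|=O(1/n)$ for every function of bounded variation. Also, $\|f_n\|=O(\sigma_n(f))$ whenever $\sigma_{2m}(f)\ge c\,\sigma_m(f)>0$ for all $m\ge1$.

For noisy data, one stopping rule serves all $r$.

**Theorem 3.** *Let $\mathcal D$ be as in Theorem 1. Suppose that $\sigma_m(f)\le R(m+1)^{-r}$ for all $m\ge0$, where $r>0$. Let $y=f+\xi$ with $d(\xi)\le\tau$ and $0<\tau\le R$. Run the PGA on $y$ and stop at the first $n$ with $d(y_n)\le2\tau$. Then*
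$$\|f-G_n(y)\|\le C(r,k,\nu)\,R^{\frac1{2r+1}}\,\tau^{\frac{2r}{2r+1}}.$$

For example, regard $L\ge2$ ordered observations with independent standard Gaussian errors as a step function on $L$ equal cells. By Lemma 2.2 below, the greedy elements are constant on these cells. A union bound over intervals allows $\tau^2=6(k+1)\ln L/L$ with probability at least $1-1/L$. For a function of bounded variation the mean squared error at the observation points is then $O((\ln L/L)^{2/3})$. This is the minimax order up to the logarithm [DJ]. For boosting with linear smoothers, minimax rates on Sobolev classes were obtained in [BY].

In several variables we treat the dictionary $\mathcal Q_p$ of normalized characteristic functions of the dyadic cubes in $[0,1)^p$.

**Theorem 4.** *For $\mathcal D=\mathcal Q_p$, all $f\in L_2([0,1)^p)$ and $m,n\ge1$,*
$$\|f_n\|^2\le\sigma_m(f)^2+\exp\Bigl(-\frac{\nu n}{80\cdot4^p\,m}\Bigr)\bigl(\|f\|^2-\sigma_m(f)^2\bigr).$$
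*Consequently (1.3) holds for every $r>0$, with a constant $C(r,p,\nu)$.*

The next proposition shows that a remainder is needed in (1.2), that $k\ge2$ is necessary, and that Theorem 2 does not extend to all quasiorthogonal dictionaries.

**Proposition 1.**

*(a) For $\mathcal D=\mathcal I$ and $\nu=1$ there is a nonzero $f\in\Sigma_2$ with $\|f_n\|=2^{-n}\|f\|$ for all $n$.*

*(b) For $\mathcal D=\mathcal T_1$ and every $n$, the supremum of $\|f_n\|$ over unit vectors $f\in\Sigma_2$ equals $1$.*

*(c) For every $\lambda>4$ there are a $\lambda$-quasiorthogonal dictionary and a finite linear combination of its elements on which both the PGA and the OGA have errors at least $cn^{-1/2}$, with $c>0$.*

A different greedy algorithm needs no remainder and works for every degree. Let $\mathcal P_\ell$ be the dictionary of normalized functions $P\chi_J$, where $J\subset[0,1]$ is an interval and $\deg P\le\ell$. Put
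$$E(I):=\min_{\deg P\le\ell}\int_I|f-P|^2,$$
and let $E(\pi)$ be the sum of $E(I)$ over the cells of a partition $\pi$.

**Greedy Splitting Algorithm.** *Start from $\pi_0=\{[0,1]\}$. Obtain $\pi_n$ by cutting one cell of $\pi_{n-1}$ at no more than two points, choosing the cell and the points to minimize $E(\pi_n)$. Let $S_n(f)$ be the best piecewise polynomial approximant of degree at most $\ell$ on $\pi_n$.*

**Theorem 5.** *Let $\ell\ge0$ and $f\in L_2[0,1]$. If $\pi^*$ is any partition with $N$ interior knots, then $E(\pi_{7N})\le E(\pi^*)$. Consequently*
$$\|f-S_{14m}(f)\|\le\sigma_m(f,\mathcal P_\ell),\qquad m\ge1.$$

Cutting at two points at once is the idea of circular binary segmentation [OVLW]. Near-best partitions are also produced by other procedures, such as bottom-up merging [ADHLS] and, for a prescribed tree of cells, refinement by modified errors [BD].

We indicate the idea behind Theorem 1. For a step function, the greedy choice creates no new jumps. Facts of this kind are familiar in change point analysis [V], and they play the role of the exact recovery condition of [Tr]. For a perturbed step function, every step may create new jumps, and counting all of them leads to the restriction in Theorem A.

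We show that one step can raise the relative oscillation on a cell only to the order of its cube root. We then inspect a completed run and keep only every $K$th of its jumps as a knot. Each resulting cell is disturbed fewer than $K$ times, so the residuals stay close to a space of small dimension. The restarts that follow are modeled on the proof of Theorem 4 in [DET].

Our constants are large: the proof gives $\ln\ln C=O(q\ln q)$ in (1.2) as $q\to\infty$. We do not determine the true order of the remainder in (1.2). Nor do we decide whether Theorem 2 holds for the OGA with $\mathcal I$, or for the PGA with $\mathcal P_\ell$, $\ell\ge1$.

## 2. PROOFS

For any dictionary,
$$\Delta_j:=\|f_{j-1}\|^2-\|f_j\|^2=\nu(2-\nu)\,d(f_{j-1})^2\ge\nu\,d(f_{j-1})^2.\tag{2.1}$$

Until the end of the proof of Theorem 3, the dictionary is $\mathcal I$ or $\mathcal T_k$ with $k\ge2$. Maximizers exist by compactness. Indeed, $(\int_Ju)^2/|J|$ is continuous in the endpoints of $J$ when extended by zero to degenerate intervals.

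For a partition $\pi$ of $[0,1]$ into intervals, let $|\pi|$ be the number of cells. Let $P_\pi$ be the orthogonal projection onto the functions constant on each cell. Put $\omega_I(u):=\min_c\|u-c\|_{L_2(I)}$. Since $\mathcal I\subset\mathcal D$,
$$\|P_\pi u\|^2\le|\pi|\,d(u)^2,\qquad\|u-P_\pi u\|^2=\sum_{I\in\pi}\omega_I(u)^2.\tag{2.2}$$

We use two operations on $G\in\Sigma_1$. First, $G+s|G|\in\Sigma_1$ for every real $s$.

Second, fix an interval $I$ and an interior point $t$ of $I$ at which $G$ has no jump. Let $G^t$ equal the constant $G(t)$ on $I$ and equal $G$ elsewhere. This is the composition of $G$ with a nondecreasing map, so $G^t\in\Sigma_1$. Write $\mathbb E$ for the average over $t\in I$, and let $A_I$ be the orthogonal projection that replaces a function on $I$ by its mean and leaves it unchanged elsewhere. Then
$$\mathbb E\,G^t=A_IG,\qquad\mathbb E\|G^t\|^2=\|G\|^2.\tag{2.3}$$

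**Lemma 2.1.** *Suppose the knots of $\pi$ include all jump points of $g_1,\dots,g_n$. Then $P_\pi f_0,\dots,P_\pi f_n$ are the residuals of a realization of the PGA for $P_\pi f$, and*
$$f_j-P_\pi f_j=f-P_\pi f,\qquad 0\le j\le n.$$

*Proof.* For $g\in\mathcal D$, (2.3) gives
$$|\langle A_Iu,g\rangle|=|\mathbb E\langle u,g^t\rangle|\le d(u)\,\mathbb E\|g^t\|\le d(u).$$
Averaging over the cells one after another, we get $d(P_\pi u)\le d(u)$. For $1\le j\le n$ we have $P_\pi g_j=g_j$, so $\langle P_\pi f_{j-1},g_j\rangle=\langle f_{j-1},g_j\rangle$. Hence $g_j$ is a maximizer for $P_\pi f_{j-1}$, with the same coefficient. Both assertions follow. $\square$

The next lemma is the local stability estimate.

**Lemma 2.2.** *Let $g$ be a maximizer for $u$ and let $G=\langle u,g\rangle g$. For every interval $I$,*
$$\omega_I(G)^3\le25\,d(u)^2\,\omega_I(u).$$

*Proof.* Write $d=d(u)=\|G\|$, $\omega=\omega_I(u)$ and $\rho=\omega_I(G)$. Since $\rho\le d$, we may assume $\omega<\rho$. Put
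$$e(t):=\|u-G^t\|^2-\|u-G\|^2,\qquad\beta(t):=\langle u-G^t,|G^t|\rangle.$$
The function $G$ is a nearest point to $u$ in $\Sigma_1$. Comparing it with $G^t+s|G^t|$ gives
$$e(t)-2s\beta(t)+s^2\|G^t\|^2\ge0\qquad\text{for all real }s.$$
Thus $e(t)\ge0$ and $\beta(t)^2\le e(t)\|G^t\|^2$. By (2.3) and the Cauchy–Schwarz inequality,
$$\mathbb E\,e=2\langle u,G-A_IG\rangle\le2\omega\rho,\qquad\mathbb E|\beta|\le d\,(2\omega\rho)^{1/2}.\tag{2.4}$$

Let $v$ be the mean of $u$ on $I$. With $h=G(t)$ we have
$$e(t)=c_1+|I|(v-h)^2,\qquad\beta(t)=c_2+|I|(v-h)|h|,$$
where $c_1,c_2$ do not depend on $t$. We claim that, for all real $h,h'$,
$$(h-h')^2\le\bigl|(v-h)^2-(v-h')^2\bigr|+2\,\bigl|(v-h)|h|-(v-h')|h'|\bigr|.\tag{2.5}$$
Put $x=|v-h|$ and $x'=|v-h'|$. The first term on the right equals $|x-x'|(x+x')$. If $h$ and $h'$ lie on the same side of $v$, then $|h-h'|=|x-x'|$, and this term suffices. Otherwise $|h-h'|=x+x'\le|h|+|h'|$, and the second term equals
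$$2(x|h|+x'|h'|)\ge2\min(x,x')(x+x').$$
The two terms then add up to at least $(x+x')^2$, which proves (2.5).

Take $h=G(t)$ and $h'=G(t')$ in (2.5), multiply by $|I|$, and average over $t,t'\in I$. We obtain $2\rho^2\le2\,\mathbb E\,e+4\,\mathbb E|\beta|$. Since $(\omega\rho)^{1/2}\le d$, (2.4) now yields
$$\rho^2\le2\omega\rho+2d(2\omega\rho)^{1/2}\le5d(\omega\rho)^{1/2}.$$
Squaring and dividing by $\rho$ finishes the proof. $\square$

Lemma 2.2 and (2.1) imply
$$\omega_I(f_j)\le\omega_I(f_{j-1})+3\bigl(\Delta_j\,\omega_I(f_{j-1})\bigr)^{1/3}.\tag{2.6}$$
If $g_j$ has no jump in the interior of $I$, then $\omega_I(f_j)=\omega_I(f_{j-1})$.

Fix an integer $K\ge1$ and define
$$a:=\frac\nu{k+1},\qquad\theta:=3^{-K},\qquad\delta:=\Bigl(\frac{e^{-aK}}{(k+1)16^K}\Bigr)^{1/\theta},\qquad b:=kK+1,\qquad A:=b\,\delta^{-1/a}.$$
Note that $\delta\le1/2$ and $A\ge b$. In the next three lemmas $N$ is a positive integer.

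**Lemma 2.3.** *If $|\pi|\le N$ and $\|f-P_\pi f\|^2\le\delta\|f\|^2$, then*
$$\|f_{KN}\|^2\le2e^{-aK}\|f\|^2.$$

*Proof.* List the jump points of $g_1,\dots,g_{KN}$ from left to right, with multiplicity. The list has at most $kKN$ entries. Add every $K$th entry to the knots of $\pi$, and call the resulting partition $\pi'$. Then $|\pi'|\le(k+1)N$, and the interior of each cell of $\pi'$ contains fewer than $K$ entries.

For $I\in\pi'$, let $\Gamma_I$ be the set of $j\le KN$ for which $g_j$ has a jump in the interior of $I$. Put
$$B_I^2:=\omega_I(f)^2+\sum_{j\in\Gamma_I}\Delta_j.$$
Each index belongs to at most $k$ sets $\Gamma_I$, and $\sum_j\Delta_j\le\|f\|^2$. Hence
$$\sum_{I\in\pi'}B_I^2\le(k+1)\|f\|^2,\qquad\sum_{I\in\pi'}\omega_I(f)^2\le\delta\|f\|^2.$$

Suppose $B_I>0$ and set $z_j=\omega_I(f_j)/B_I$, so that $z_0\le1$. For $j\notin\Gamma_I$ we have $z_j=z_{j-1}$. For $j\in\Gamma_I$, (2.6) gives $z_j\le z_{j-1}+3z_{j-1}^{1/3}$. By induction, after $i$ indices from $\Gamma_I$ we have $z_j\le4^iz_0^{3^{-i}}$. Since $\#\Gamma_I<K$,
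$$\omega_I(f_j)\le4^KB_I^{1-\theta}\omega_I(f)^\theta,\qquad0\le j\le KN.$$
By (2.6) this also holds when $B_I=0$. Hölder's inequality gives, for all these $j$,
$$\sum_{I\in\pi'}\omega_I(f_j)^2\le(k+1)16^K\delta^\theta\|f\|^2=e^{-aK}\|f\|^2=:W.$$

Now (2.1) and (2.2) imply $\Delta_{j+1}\ge(a/N)(\|f_j\|^2-W)$ for $j<KN$. Therefore
$$\|f_{KN}\|^2-W\le(1-a/N)^{KN}\|f\|^2\le e^{-aK}\|f\|^2.\qquad\square$$

We also need a slower estimate that holds with no smallness assumption. It is the usual quasiorthogonality argument behind Theorem A.

**Lemma 2.4.** *If $|\pi|\le N$, then for all $n\ge0$,*
$$\|f_n\|^2\le\|f-P_\pi f\|^2+\Bigl(\frac N{N+kn}\Bigr)^a\|P_\pi f\|^2.$$

*Proof.* Put $x_j=\|f_j\|^2-\|f-P_\pi f\|^2$. Refine $\pi$ by the jump points of $g_1,\dots,g_j$. The refinement has at most $N+kj$ cells, and the distance from $f_j$ to its space of step functions is at most $\|f-P_\pi f\|$. By (2.2), $x_j\le(N+kj)d(f_j)^2$. So (2.1) gives
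$$x_{j+1}\le\Bigl(1-\frac\nu{N+kj}\Bigr)x_j.$$
It remains to use $x_0=\|P_\pi f\|^2$, $\nu/k\ge a$, and $\sum_{j<n}(N+kj)^{-1}\ge k^{-1}\ln(1+kn/N)$. $\square$

The following alternative produces the constant one in (1.2).

**Lemma 2.5.** *Let $|\pi|\le N$, and let $\pi'$ be the refinement of $\pi$ by all jump points of $g_1,\dots,g_{KN}$. At least one of the following holds:*

*(i) $\|P_{\pi'}f_{KN}\|^2\le4e^{-aK}\|P_\pi f\|^2$;*

*(ii) $\|f_n\|\le\|f-P_\pi f\|$ for all $n\ge AN$.*

*Proof.* Put $u=P_{\pi'}f$ and $c=\|u-P_\pi u\|^2$. Since $P_\pi u=P_\pi f$,
$$\|u\|^2=\|P_\pi f\|^2+c,\qquad\|f-P_\pi f\|^2=\|f-u\|^2+c.$$
By Lemma 2.1, $P_{\pi'}f_{KN}$ is a residual of the PGA for $u$ after $KN$ steps.

If $c\le\delta\|u\|^2$, then $\|u\|^2\le2\|P_\pi f\|^2$, and Lemma 2.3 applied to $u$ gives (i).

Suppose $c>\delta\|u\|^2$ and $n\ge AN$. Apply Lemma 2.4 to $f_{KN}$ and $\pi'$, with $|\pi'|\le bN$ and $n-KN$ steps. Since $\|P_{\pi'}f_{KN}\|\le\|u\|$, we get
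$$\|f_n\|^2\le\|f-u\|^2+\Bigl(\frac{bN}{N+kn}\Bigr)^a\|u\|^2\le\|f-u\|^2+\delta\|u\|^2\le\|f-u\|^2+c.$$
This is (ii). $\square$

**Proof of Theorem 1.** Since $b=kK+1$, we can choose $K$ so large that $4e^{-aK}\le b^{-q}$. Let $s\in\Sigma_m$, and let $\pi$ be the partition by its jump points. Put $N=km+1$ and $\eta=\|f-P_\pi f\|$. Then $|\pi|\le N$ and $\eta\le\|f-s\|$.

Define $N_i=b^iN$ and $n_i=(N_i-N)/k$, so that $n_0=0$ and $n_{i+1}=n_i+KN_i$. Let $\pi^{(i)}$ be the refinement of $\pi$ by the jump points of the first $n_i$ selected elements. Then $|\pi^{(i)}|\le N_i$, and by Lemma 2.1,
$$\|f_{n_i}-P_{\pi^{(i)}}f_{n_i}\|\le\eta.$$

Suppose $n\ge2AN$, and let $l$ be the largest integer with $2AN_l\le n$. Apply Lemma 2.5 to $f_{n_i}$, $\pi^{(i)}$ and $N_i$, for $i=0,\dots,l$. If (ii) holds for some $i$, then $\|f_n\|\le\eta$, because $n\ge n_i+AN_i$. Otherwise (i) holds for every $i\le l$. Since $n\ge n_{l+1}$ and $b^{l+1}>n/(2AN)$, we then have
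$$\|f_n\|^2\le\|f_{n_{l+1}}\|^2\le\eta^2+b^{-q(l+1)}\|P_\pi f\|^2\le\eta^2+\Bigl(\frac{2AN}n\Bigr)^q(\|f\|^2-\eta^2).$$

Put $\varepsilon=\min\{1,(2AN/n)^q\}$. In all cases, including $n<2AN$,
$$\|f_n\|^2\le(1-\varepsilon)\eta^2+\varepsilon\|f\|^2\le(1-\varepsilon)\|f-s\|^2+\varepsilon\|f\|^2.$$
Taking the infimum over $s$ gives (1.2) with $C=(2A(k+1))^q$. $\square$

**Proof of Theorem 2.** Let $B\ge2$ be an integer. Apply Theorem 1 to $f_m$, with $q=2r+1$, $2m$ terms and $(B-1)m$ steps. Since $\sigma_{2m}(f_m)\le\sigma_m(f)$,
$$\|f_{Bm}\|^2\le\sigma_m(f)^2+C\Bigl(\frac2{B-1}\Bigr)^{2r+1}\|f_m\|^2.$$
Fix $B$ so large that the coefficient of $\|f_m\|^2$ is at most $B^{-2r}/2$.

Let $S$ denote the maximum in (1.3). The case $n=0$ is trivial, so let $n\ge1$. Starting from $\|f_1\|\le S$, induction gives
$$m^{2r}\|f_m\|^2\le2B^{2r}S^2$$
for every power $m$ of $B$ with $m\le n$. The largest such power satisfies $n+1\le Bm$. Hence $\|f_n\|\le\|f_m\|\le\sqrt2\,B^{2r}S(n+1)^{-r}$.

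The converse implication in the theorem follows from $\sigma_n(f)\le\|f_n\|$. $\square$

**Proof of Theorem 3.** By scaling we may take $R=1$. The stopping time $n$ is finite by (2.1). Put $v_i=f-G_i(y)=y_i-\xi$. For $i<n$ we have $d:=d(y_i)>2\tau$, and therefore
$$\|v_{i+1}\|^2\le\|v_i\|^2-2\nu d(d-\tau)+\nu^2d^2\le\|v_i\|^2.$$

Let $j=\lceil\tau^{-2/(2r+1)}\rceil$, so that
$$j^{-r}\le\tau\sqrt j\le\sqrt2\,\tau^{2r/(2r+1)}.$$
Put $t=\min(n,j)$, and choose $s\in\Sigma_j$ with $\|f-s\|\le j^{-r}$. Let $\pi$ be the partition by the jump points of $s$ and of the first $t$ selected elements. Then $|\pi|\le2kj+1$ and
$$\|v_n\|\le\|v_t\|\le\|f-P_\pi f\|+\|P_\pi\xi\|+\|P_\pi y_t\|.$$
The first two terms are at most $C\tau\sqrt j$, by the choice of $s$ and by (2.2). If $t=n$, the stopping rule and (2.2) give the same bound for the third term.

Suppose $t=j$. For $g\in\mathcal D$, the function $P_\pi g$ has at most $2k$ jumps, so it belongs to $\Sigma_{2k+1}$. Hence, for all $m\ge0$,
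$$\sigma_m(P_\pi y)\le\sigma_{\lfloor m/(2k+1)\rfloor}(f)+\|P_\pi\xi\|\le(2k+1)^r(m+1)^{-r}+C\tau\sqrt j.$$
Lemma 2.1 and Theorem 2 now give $\|P_\pi y_j\|\le C(j^{-r}+\tau\sqrt j)$, which completes the proof. $\square$

For dyadic cubes the argument is simpler, because there is a fixed space from which the residuals never move away.

**Lemma 2.6.** *Let $\mathcal D=\mathcal Q_p$ and $s\in\Sigma_m$. There is a partition of $[0,1)^p$ into at most $40\cdot4^pm$ sets, on each of which $s$ is constant, whose averaging projection $P$ satisfies*
$$\|Pu\|^2\le80\cdot4^pm\,d(u)^2,\tag{2.7}$$
$$2|\langle u,Pg\rangle|\le d(u)\bigl(1+\|Pg\|^2\bigr)\tag{2.8}$$
*for all $u\in L_2$ and $g\in\mathcal Q_p$.*

*Proof.* We use a decomposition into cubes and rings, as in [CDPX]. Take the cubes occurring in $s$, the smallest dyadic cube containing each pair of them, and the unit cube. This family $\Lambda$ has at most $2m$ members and is closed under taking the smallest common dyadic ancestor.

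Consider a dyadic child $T$ of a member of $\Lambda$. If $T$ contains no member of $\Lambda$, make $T$ a cell. Otherwise the members of $\Lambda$ contained in $T$ all lie in one of them, $S$. If $|S|\le2^{-20}|T|$, make the ring $T\setminus S$ a cell. If $|S|>2^{-20}|T|$, divide $T\setminus S$ into its maximal dyadic cubes, of which there are at most $20\cdot2^p$. These cells form a partition of the required size, and $s$ is constant on each.

Write $d=d(u)$, and let $u_C$ be the mean of $u$ on a cell $C$. For a ring $C=T\setminus S$,
$$|u_C|\le d\,\frac{|T|^{1/2}+|S|^{1/2}}{|T|-|S|}\le\kappa\,d\,|T|^{-1/2},\qquad\kappa:=\frac{1024}{1023}.\tag{2.9}$$
Thus $|C|u_C^2\le2d^2$ for every cell, which gives (2.7).

Let $g=|Q|^{-1/2}\chi_Q$. If $Q$ is a union of cells, then $Pg=g$ and (2.8) is clear. If $Q$ lies in a cubic cell, then $Pg$ is a multiple of a dictionary element, and (2.8) follows from $2\|Pg\|\le1+\|Pg\|^2$.

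In the remaining case there is a ring cell $C=T\setminus S$ with $Q\subsetneq T$, and either $Q\cap S=\emptyset$ or $S\subsetneq Q$. Put
$$x=\frac{|Q\cap S|}{|Q|},\qquad z=\frac{|Q|}{|T|},\qquad\alpha=\sqrt x,\qquad\beta=(1-x)\sqrt z.$$
We have $x,z\le1/2$ and $xz\le2^{-20}$. So $\max(\alpha,\beta)\le2^{-1/2}$ and $\min(\alpha,\beta)\le1/32$. Since $S$ is a union of cells,
$$P\chi_Q=\chi_{Q\cap S}+\frac{|Q\cap C|}{|C|}\chi_C.$$
Together with (2.9) this gives $|\langle u,Pg\rangle|\le d(\alpha+\kappa\beta)$ and $\|Pg\|^2\ge\alpha^2+\beta^2$. Finally,
$$
\begin{aligned}
1+\alpha^2+\beta^2-2(\alpha+\kappa\beta)&=(1-\alpha)^2+(1-\beta)^2-1-2(\kappa-1)\beta\\
&\ge(1-2^{-1/2})^2-\frac1{16}-\frac2{1023}>0.
\end{aligned}
$$
This proves (2.8). $\square$

**Proof of Theorem 4.** Maximizers exist, since $|Q|^{-1/2}|\int_Qu|\le\|u\|_{L_2(Q)}$ tends to zero with $|Q|$. Fix $s\in\Sigma_m$, take $P$ from Lemma 2.6, and put $w_j=f_j-Pf_j$. With $d=d(f_{j-1})$, (2.8) gives
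$$\|w_j\|^2\le\|w_{j-1}\|^2-2\nu d\bigl(d-|\langle f_{j-1},Pg_j\rangle|\bigr)+\nu^2d^2\bigl(1-\|Pg_j\|^2\bigr)\le\|w_{j-1}\|^2.$$
Thus $\|w_j\|\le\|f-s\|$ for all $j$. By (2.7),
$$\|f_j\|^2\le\|f-s\|^2+80\cdot4^pm\,d(f_j)^2.$$
Take the infimum over $s$ and use (2.1) to get
$$\Delta_{j+1}\ge\frac{\nu}{80\cdot4^pm}\bigl(\|f_j\|^2-\sigma_m(f)^2\bigr).$$
Iteration proves the stated inequality. It implies (1.2) for every $q$, and the proof of Theorem 2 used nothing else about the dictionary. $\square$

**Proof of Theorem 5.** The quantity $E([x,y])$ is continuous in $(x,y)$, so optimal cuts exist. Refinement never increases $E$. We may assume $N\ge1$. Write $\vee$ for common refinement, and define the nonnegative numbers
$$\gamma_j:=E(\pi_{j-1})-E(\pi_j),\qquad c_j:=E(\pi_{j-1}\vee\pi^*)-E(\pi_j\vee\pi^*).$$

Let $I$ be a cell of $\pi_{j-1}$, let $P$ be its best polynomial, and let $I'\subset I$ be an interval. Cutting out $I'$ is an admissible step, and $P$ can be kept on the rest of $I$. Hence
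$$\int_{I'}|f-P|^2-E(I')\le\gamma_j.$$
The cells of $\pi_{j-1}$ that are split by $\pi^*$ break into at most $2N$ parts in total. Summing over those parts gives
$$E(\pi_{j-1})\le E(\pi_{j-1}\vee\pi^*)+2N\gamma_j=E(\pi^*)-\sum_{i<j}c_i+2N\gamma_j.\tag{2.10}$$

We next compare the gains $\gamma_j$ with the numbers $c_j$. At each stage, every interior knot of $\pi^*$ will be assigned to one closed cell containing it. The knots assigned to a cell form its *group*. Initially all are assigned to $[0,1]$.

Suppose a step cuts a cell whose group is nonempty and has extreme points $u\le v$. Call the step *separating* if one of its cuts lies in $(u,v)$. In that case assign each knot of the group to any new cell containing it. Otherwise $[u,v]$ lies in one new cell, which inherits the whole group. There are at most $N-1$ separating steps, and at most $2N-1$ distinct nonempty groups ever occur.

Call a step *exceptional* if it is separating, or if it is the first nonseparating step for a nonempty group. There are fewer than $3N$ exceptional steps. Call the others *ordinary*.

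If step $j$ cuts a cell with empty group, then $\gamma_j=c_j$. Now consider a nonseparating step $j$ on $I=[x,y]$, whose group has extreme points $u,v$ and passes to $I'$. Let
$$\Phi(I):=E(I)-E([x,u])-E([u,v])-E([v,y])\ge0$$
be the gain from cutting $I$ at $u$ and $v$, and define $\Phi(I')$ in the same way. The intervals $[x,u]$ and $[v,y]$, when nondegenerate, are cells of $\pi_{j-1}\vee\pi^*$. Making the cuts of step $j$ and the cuts at $u,v$ in the two possible orders gives
$$\gamma_j+\Phi(I')=\Phi(I)+c_j.$$
The greedy choice ensures $\gamma_j\ge\Phi(I)$. Therefore
$$\Phi(I')\le c_j,\qquad\gamma_j\le\Phi(I)+c_j.$$
If $i<j$ are consecutive nonseparating steps for the same group, it follows that $\gamma_j\le c_i+c_j$. Each $c_i$ is used at most twice, so for every $t$,
$$\sum_{j<t,\ j\text{ ordinary}}\gamma_j\le2\sum_{j<t}c_j.\tag{2.11}$$

At least $4N$ of the first $7N$ steps are ordinary. Let $t$ be one of these with the smallest gain. By (2.10) and (2.11),
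$$
\begin{aligned}
E(\pi_{7N})&\le E(\pi^*)+2N\gamma_t-\sum_{j<t}c_j-\sum_{j=t}^{7N}\gamma_j\\
&\le E(\pi^*)+2N\gamma_t-\frac12\sum_{j\le7N,\ j\text{ ordinary}}\gamma_j\ \le\ E(\pi^*).
\end{aligned}
$$
An element of $\Sigma_m(\mathcal P_\ell)$ is piecewise polynomial with at most $2m$ interior knots. This gives the second assertion. $\square$

**Proof of Proposition 1.** (a) The function $f=\chi_{[0,2/3]}-2\chi_{[1/3,1]}$ takes the values $1,-1,-2$ on the three thirds of $[0,1]$. By Lemma 2.2, a maximizing interval is a union of thirds. The quantity $3(\int_Jf)^2/|J|$ equals $1,1,4$ on the single thirds, $0$ on $[0,2/3]$, $9/2$ on $[1/3,1]$, and $4/3$ on $[0,1]$. So $[1/3,1]$ is selected, and $f_1(x)=-\frac12f(1-x)$. The claim follows by symmetry and induction.

(b) For $0<\varepsilon\le1/4$, let $f=\varepsilon^{-1/2}\chi_{[1/2,\,1/2+\varepsilon]}$. This is a unit vector in $\Sigma_2(\mathcal T_1)$. In a partition with two cells, any cell meeting the support of $f$ has length at least $1/4$. Hence $d(f)^2\le4\varepsilon$. In every dictionary $d(f_j)\le2d(f_{j-1})$. So (2.1) gives $\|f_n\|^2\ge1-4^{n+1}\varepsilon$, and we let $\varepsilon\to0$.

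(c) The example is a variant of the one in [DT]. Choose $\beta>1$ close to $1$ and a large integer $L$ such that
$$\gamma^2:=1-\beta^2/L>0,\qquad(1+\beta)^2/\gamma^2\le\lambda,$$
and take $\gamma>0$. Let $e_1,\dots,e_L,h_1,h_2,\dots$ be an orthonormal basis. Put
$$f=\sum_{i=1}^Le_i,\qquad\varphi_j=\frac\beta Lf+\gamma h_j,\qquad\mathcal D=\{e_i\}\cup\{\varphi_j\}.$$

Let $u=\sum_{i\in U}a_ie_i+\sum_{j\in V}b_j\varphi_j$ with $\#U+\#V\le n$. Then $b_j=\langle u,h_j\rangle/\gamma$ and $a_i=\langle u,e_i\rangle-(\beta/L)\sum_jb_j$. Consequently
$$\sum_{U}|a_i|+\sum_{V}|b_j|\le\sum_U|\langle u,e_i\rangle|+\frac{1+\beta}\gamma\sum_V|\langle u,h_j\rangle|\le(\lambda n)^{1/2}\|u\|.$$
Expanding one factor in $\langle u,u\rangle$ shows that Definition 1 holds with the given elements themselves.

As long as only elements $\varphi_j$ have been selected, the residual of either algorithm has the form
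$$u=f-\sum_jb_j\varphi_j=tf-\gamma\sum_jb_jh_j,\qquad t=1-\frac\beta L\sum_jb_j.$$
This residual is nonzero. Its inner product with each $e_i$ is $t$, and its inner product with an unused $\varphi_j$ is $\beta t$. Only finitely many values of the inner product occur, so a maximizer exists, and it is never an $e_i$. After $n$ steps at most $n$ coefficients $b_j$ are nonzero. Hence
$$1=t+\frac\beta L\sum_jb_j\le\Bigl(\frac1L+\frac{\beta^2n}{L^2\gamma^2}\Bigr)^{1/2}\|u\|,$$
which is the required lower bound. $\square$

## REFERENCES

[ADHLS] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, and L. Schmidt, *Fast and near-optimal algorithms for approximating distributions by histograms*, Proc. 34th ACM Symposium on Principles of Database Systems (2015), 249–263.

[BD] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math. **97** (2004), 193–217.

[BY] P. Bühlmann and B. Yu, *Boosting with the $L_2$ loss: regression and classification*, J. Amer. Statist. Assoc. **98** (2003), 324–339.

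[CDPX] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, *Nonlinear approximation and the space $BV(\mathbb R^2)$*, Amer. J. Math. **121** (1999), 587–628.

[D] R.A. DeVore, *Nonlinear approximation*, Acta Numerica **7** (1998), 51–150.

[DET] D.L. Donoho, M. Elad, and V.N. Temlyakov, *On Lebesgue-type inequalities for greedy approximation*, J. Approx. Theory **147** (2007), 185–195; theorem numbers refer to IMI Preprint 2006:01.

[DJ] D.L. Donoho and I.M. Johnstone, *Minimax estimation via wavelet shrinkage*, Ann. Statist. **26** (1998), 879–921.

[DT] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[F] J.H. Friedman, *Greedy function approximation: a gradient boosting machine*, Ann. Statist. **29** (2001), 1189–1232.

[KS] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, arXiv:2307.07679.

[L] E.D. Livshitz, *On the optimality of Orthogonal Greedy Algorithm for $M$-coherent dictionaries*, arXiv:1003.5349.

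[LSK] Y. Luo, M. Spindler, and J. Kück, *High-dimensional $L_2$Boosting: rate of convergence*, arXiv:1602.08927.

[OVLW] A.B. Olshen, E.S. Venkatraman, R. Lucito, and M. Wigler, *Circular binary segmentation for the analysis of array-based DNA copy number data*, Biostatistics **5** (2004), 557–572.

[T] V.N. Temlyakov, *Greedy algorithms and $m$-term approximation with regard to redundant dictionaries*, J. Approx. Theory **98** (1999), 117–145.

[Tr] J.A. Tropp, *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory **50** (2004), 2231–2242.

[V] E.S. Venkatraman, *Consistency results in multiple change-point problems*, Ph.D. thesis, Stanford University, 1992.

[Z] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory **57** (2011), 6215–6221.
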